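# The spectral envelope detects and measures time irreversibility in categorical Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral envelope of a categorical time series uses only the real part of the spectral matrix, so it does not change when the series is read backwards. This article shows that, for a stationary, irreducible, aperiodic first-order Markov chain on $S$ categories, the envelope $\lambda$ nevertheless decides whether the chain is reversible. The height $\kappa=\sup_\omega\lambda(\omega)|\sin 2\pi\omega|$ is at least one, with equality exactly for reversible chains. The criterion is stable. Let $\varepsilon^2=(\kappa-1)/(\kappa+1)$ and let $\Lambda$ be the area under the envelope. The largest lead–lag asymmetry of cross-correlations lies between $\varepsilon$ and an absolute constant times $\min\{\sqrt S\varepsilon,\sqrt{\Lambda\varepsilon},\sqrt{\varepsilon\log(e/\varepsilon)}\}$, however slowly the chain mixes. Explicit chains show that each of the three terms, including the logarithm, has the best possible order.

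**AMS 2000 subject classifications:** Primary 62M15, 60J10; secondary 62M02, 47A12.

**Keywords and phrases:** Categorical time series, Detailed balance, Entropy production, Markov chain, Spectral envelope, Time reversibility.

## 1. INTRODUCTION

The spectral envelope [12] records, at each frequency, the largest normalized power obtainable by assigning numbers to the categories of a time series. With the optimal scalings that attain it, the envelope has been used for classification [9] and, by Bruce [2], for clustering sleep stage series. These features are meant to summarize cyclical behavior, but cyclical behavior comes in two kinds.

A sleeper, for example, may move back and forth between stages, or may circulate through them in a preferred order. In a Markov model this is the distinction between reversible and irreversible chains. Circulation is ordinarily read from the imaginary part of the spectral matrix. The envelope discards that part, and then discards all but one eigenvalue of what remains. It certainly cannot tell in which direction the series circulates. This article asks whether it can tell *that* the series circulates, and how strongly.

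Spectral signs of irreversibility have mostly been studied in probability and statistical physics. The spectra of a reversible chain are mixtures of first-order autoregressive spectra, or of Lorentzians in continuous time [8, 11]. Complex eigenvalues and Jordan blocks therefore indicate irreversibility, but their absence decides nothing [1]. Irreversibility has been linked to nonmonotone spectra [4], although an irreversible chain can have a monotone spectrum under every real scaling (Example 1 below). For finite chains in continuous time, [3] gives a qualitative time-domain characterization: the chain is irreversible exactly when some real observable has a negative autocorrelation. Among quantitative results, [5] bounds entropy production from below using the spectrum of one observable, by a bound that may vanish out of equilibrium, and [10] bounds the asymmetry of cross-correlations by cycle affinities. For the envelope itself, [6] gives a formula for circulant chains and bounds on its area. I know of no earlier characterization of reversibility by the envelope, and no earlier upper bound on irreversibility in terms of it.

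For finite, irreducible, aperiodic first-order chains, the answer is as follows. The curve $1/|\sin2\pi\omega|$ is a ceiling for the envelopes of reversible chains, which is an easy consequence of the mixture representation. The first main result is the converse: the envelope of *every* irreversible chain crosses this ceiling. The second determines, up to an absolute constant, how much lead–lag asymmetry is compatible with given bounds on the overshoot, the number of categories and the area of the envelope. The proofs compare the left and right singular vectors of the squared Cayley transform of the transition matrix.

Section 2 defines the features and expresses them through the transition matrix. Section 3 states the criterion, its stability and sharpness, and two consequences. Section 4 applies it to the simulation models of [2], and Section 5 discusses limitations. Proofs are collected in the Appendix.

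## 2. FREQUENCY DOMAIN FEATURES FOR MARKOV CHAINS

### 2.1 Spectral envelope and lead–lag asymmetry

Let $X_t$ be a stationary series on $S\ge2$ categories. A scaling $\beta\in\mathbb R^S$ turns it into a real series $X_t(\beta)$ with spectral density
$$f_x(\omega;\beta)=\sum_{h\in\mathbb Z}\operatorname{Cov}[X_0(\beta),X_h(\beta)]e^{-2\pi i\omega h}.$$
The spectral envelope is $\lambda(\omega)=\max_\beta f_x(\omega;\beta)/\operatorname{Var}[X_0(\beta)]$, the maximum being over nonconstant scalings.

**Definition 1.** The *height* and *area* of the envelope are
$$\kappa=\sup_{0<\omega<1/2}\lambda(\omega)\sin2\pi\omega,\qquad \Lambda=\int_{-1/2}^{1/2}\lambda(\omega)\,d\omega .$$
When $\kappa\geq1$, its *overshoot* is $\varepsilon=\sqrt{(\kappa-1)/(\kappa+1)}$.

Every normalized spectral density integrates to one, so $\Lambda\ge1$.

**Definition 2.** The *lead–lag asymmetry* is
$$\Delta=\sup_{h\ge1}\ \max_{\beta,\beta'}\big|\operatorname{Corr}[X_0(\beta),X_h(\beta')]-\operatorname{Corr}[X_0(\beta'),X_h(\beta)]\big| .$$

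### 2.2 Computation

**Assumption 1** (Markov). *$X_t$ is a stationary, irreducible, aperiodic first-order Markov chain with transition matrix $P$ and stationary distribution $\mu$.*

Let $H$ be the $(S-1)$-dimensional space of real scalings with mean zero, with inner product $\langle\beta,\beta'\rangle=\sum_i\mu_i\beta_i\beta_i'$. On $H$ the operator $P$ has norm at most one and spectral radius below one. Its adjoint $P^*$ is the transition operator of the reversed chain. Thus the chain is reversible exactly when $P=P^*$, and
$$\Delta=\sup_{h\ge1}\|P^h-P^{*h}\|. \tag{1}$$

Write $M^\pm=(M\pm M^*)/2$ for any operator $M$. Put $\theta=2\pi\omega\in(0,\pi)$ and introduce the logarithmic frequency $s=\log\cot(\theta/2)$, so that $\cos\theta=\tanh s$ and $\sin\theta=\operatorname{sech}s$. Define
$$W_s=\sin\theta\Big(I+2\sum_{h\ge1}\cos(h\theta)P^h\Big), \tag{2}$$
and call the largest eigenvalue $g(s)$ of $W_s^+$ the *profile*. Since $f_x(\omega;\beta)\sin\theta=\langle W_s\beta,\beta\rangle$ for $\beta\in H$,
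$$g(s)=\lambda(\omega)\sin2\pi\omega,\qquad \kappa=\sup_s g(s),\qquad \Lambda=\frac1\pi\int_{\mathbb R}g(s)\,ds. \tag{3}$$

An eigenvalue $\rho=\tanh(x/2)$ of $P$ gives the eigenvalue $\operatorname{sech}(x-s)$ of $W_s$. For a reversible chain with eigenvalues $\rho_j=\tanh(x_j/2)$ on $H$, it follows that
$$g(s)=\max_j\operatorname{sech}(x_j-s). \tag{4}$$
Its envelope never exceeds the ceiling $1/\sin 2\pi\omega$, and touches it exactly at the frequencies $\omega_j=\frac14-\frac1\pi\arctan\rho_j$.

## 3. ENVELOPE-BASED DETECTION OF IRREVERSIBILITY

The following example shows that peaks are the wrong thing to look for.

**Example 1. Three categories with weak circulation.** Let $P$ be a $3\times3$ circulant with nontrivial eigenvalues $z$ and $\bar z$. Every scaling has normalized spectrum $\operatorname{Re}\{(1-z^2)/(1-2z\cos\theta+z^2)\}$. At $z=1/2$ its derivative with respect to $\cos\theta$ is positive on $[-1,1]$, and this persists for complex $z$ near $1/2$. These irreversible chains therefore have only decreasing spectra. However, if $(1+z)/(1-z)=e^{x+ib}$, then $g(x)=\operatorname{Re}\operatorname{sech}(ib)=1/\cos b$. The envelope crosses the ceiling as soon as $z$ is not real.

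### 3.1 A criterion for reversibility

The same happens for every irreversible chain, whatever its eigenvalues.

**Theorem 1.** *Under Assumption 1, $\kappa\ge1$, and $\kappa=1$ if and only if the chain is reversible. Moreover, for every $h\ge1$,*
$$\sum_{i,j}\frac{\{\mu_i(P^h)_{ij}-\mu_j(P^h)_{ji}\}^2}{\mu_i\mu_j}\le256\,(S-1)\,\varepsilon^2. \tag{5}$$

In particular, a series whose envelope stays uniformly below the ceiling, in the sense that $\kappa<1$, cannot satisfy Assumption 1.

### 3.2 Stability

Inequality (5) weakens as categories are added. This leaves open whether a large chain could be strongly irreversible while barely crossing the ceiling. The next result rules this out.

**Theorem 2.** *There is an absolute constant $C$ such that, under Assumption 1,*
$$\varepsilon^2\ \le\ \Delta^2\ \le\ C\min\big\{S\varepsilon^2,\ \Lambda\varepsilon,\ \varepsilon\log(e/\varepsilon)\big\}, \tag{6}$$
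*where the right side is zero if $\varepsilon=0$.*

The constant does not depend on the spectral gap or the stationary probabilities. For a fixed number of categories, the overshoot therefore equals the lead–lag asymmetry up to a bounded factor. Along any sequence of such chains, of any sizes, $\Delta\to0$ if and only if $\kappa\to1$.

### 3.3 Sharpness

The upper bound in (6) is optimal in all three parameters simultaneously.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For every integer $S\ge4$, every $\varepsilon_*\in(0,1)$ and every $\Lambda_*\ge2$, some chain on at most $S$ categories satisfies Assumption 1, $\varepsilon\le\varepsilon_*$, $\Lambda\le\Lambda_*$ and*
$$\Delta^2\ge c\min\big\{S\varepsilon_*^2,\ \Lambda_*\varepsilon_*,\ \varepsilon_*\log(e/\varepsilon_*)\big\}.$$
*Its transition matrix has positive entries, is doubly stochastic, and is diagonalizable with positive real eigenvalues.*

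Among all finite chains with overshoot at most $\varepsilon$, the largest possible asymmetry thus has exact order $\sqrt{\varepsilon\log(e/\varepsilon)}$. The logarithm arises because a chain can spread its circulation over about $\log(1/\varepsilon)$ time scales. The eigenvalues of these extremal chains show neither of the usual signs of irreversibility.

### 3.4 Entropy production and continuous time

The entropy production rate is $\mathcal E=\sum_{i,j}\mu_iP_{ij}\log\{\mu_iP_{ij}/(\mu_jP_{ji})\}$. Under a minorization condition, the overshoot bounds it on both sides.

**Corollary 1.** *Suppose that Assumption 1 holds and that $P_{ij}\ge\alpha\mu_j$ for all $i,j$ and some $\alpha>0$. Then*
$$\tfrac12\alpha^2\big(\min_i\mu_i\big)\,\varepsilon^2\le\mathcal E\le128\,\alpha^{-1}(S-1)\,\varepsilon^2.$$

Now consider a stationary irreducible chain on $S$ states in continuous time. Let $\lambda(\nu)$ be the maximum over scalings of $\int_{\mathbb R}\operatorname{Corr}[X_0(\beta),X_t(\beta)]e^{-i\nu t}dt$. Put $\kappa=\sup_{\nu>0}\nu\lambda(\nu)$ and $\Lambda=(2\pi)^{-1}\int_{\mathbb R}\lambda(\nu)\,d\nu$, and define $\Delta$ using all real lags.

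**Corollary 2.** *For such a chain, $\kappa\ge1$ and (6) holds. In particular, detailed balance holds if and only if no real observable has normalized power above $1/|\nu|$ at any frequency $\nu\neq0$.*

## 4. ANALYSIS OF MULTINOMIAL LOGIT TIME SERIES

The simulations in [2] use a lag-one multinomial logit model. Its transition probabilities are $P_{ij}=w_{ij}/\sum_lw_{il}$, where $w_{ij}=e^{a_{ij}}$ for $i,j<S$ and $w_{iS}=w_{Sj}=1$. If the coefficient matrix $(a_{ij})$ is symmetric, the chain is a random walk on a weighted graph and is reversible. Conversely, comparing the two orientations of the cycle $i\to j\to S\to i$ shows that reversibility forces $a_{ij}=a_{ji}$. By Theorem 1, the envelope crosses the ceiling exactly when the coefficient matrix is asymmetric.

All four clusters in Example 1 of [2] have symmetric coefficients, so (4) gives their envelopes. For the first cluster, put $Z=e^3+2e+1$. The eigenvalues on $H$ are $(e^3-e)/Z\approx0.655$, which is double, and $1/4-1/Z\approx0.212$. The envelope touches the ceiling at $\omega\approx0.065$ and $\omega\approx0.183$. Below $\omega\approx0.112$ the double eigenvalue attains the maximum in (4), so the optimal scaling is not unique in that band.

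The clustering distance of [2] divides the envelope by its $L^2$ norm, whereas the criterion above concerns its absolute level. This suggests retaining $\kappa$ as an additional feature. By Weyl's inequality, its plug-in estimate has error at most the uniform operator norm error of the estimated standardized spectral matrix.

## 5. CONCLUSION

For finite, irreducible, aperiodic Markov chains, one number read from the spectral envelope decides reversibility and controls the lead–lag asymmetry at every lag. The order of this control is optimal.

Three limitations should be noted. First, the Markov assumption cannot be dropped. Interleaving two independent symmetric binary chains with eigenvalue $\rho\in(-1,0)$ gives a reversible second-order series with $\lambda(1/4)=(1-\rho)/(1+\rho)>1$. For observed data, an overshoot therefore indicates circulation or a failure of Assumption 1. Second, the results concern population quantities, and no claim is made that a test based on $\kappa$ is as efficient as one based on transition counts. Third, the absolute constants have not been optimized.

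## APPENDIX A. PROOFS

### A.1 Preliminaries

Call an operator $P$ on a real Euclidean space of dimension $n=S-1$ *admissible* if $\|P\|\le1$ and its spectral radius is below one. Formulas (1)–(3) define $\Delta$, $g$, $\kappa$ and $\Lambda$ for any admissible operator. Sections A.1–A.3 use no other property of $P$. The letter $C$ denotes absolute constants that may change from line to line.

Put $r=\tanh(s/2)$ and
$$A=(I+P)(I-P)^{-1},\qquad B=A^2,$$
$$P_s=(P-r)(I-rP)^{-1}=(A-e^s)(A+e^s)^{-1}.$$
The eigenvalues of $A$ have positive real part, so $B+u$ is invertible for all $u\ge0$. Summing geometric series gives the following identities, the second of which defines $U_s$:
$$W_s=(I-P_s^2)(I+P_s^2)^{-1}=2e^sA(B+e^{2s})^{-1}, \tag{7}$$
$$\begin{aligned}U_s&=2P_s(I+P_s^2)^{-1}=(B-e^{2s})(B+e^{2s})^{-1}\\&=-\cos\theta\,I+2\sin\theta\sum_{h\ge1}\sin(h\theta)P^h.\end{aligned} \tag{8}$$
In particular $U_s^2+W_s^2=I$. For any operator $M$ and real vector $x$,
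$$\langle M^2x,x\rangle=\langle Mx,M^*x\rangle=\|M^+x\|^2-\|M^-x\|^2. \tag{9}$$
Von Neumann's inequality [13] states that $\|\psi(P)\|\le\max_{|z|=1}|\psi(z)|$ for every polynomial $\psi$ and every Hilbert space contraction $P$.

**Lemma 1.** *For all $s\in\mathbb R$, $h\ge1$ and real vectors $x$:*

*(a) $P_s$ is admissible and has profile $t\mapsto g(s+t)$;*

*(b) $0\le W_s^+\le g(s)I$;*

*(c) $-\langle U_sx,U_s^*x\rangle\le(g(s)^2-1)\|x\|^2$;*

*(d) $\|P_sx\|\le\|U_sx\|$ and $\|P_s^*x\|\le\|U_s^*x\|$;*

*(e) $\|(P^h-P^{*h})x\|\le2\|P_sx\|+2\|P_s^*x\|$.*

*Proof.* (a) The identity
$$\|(I-rP)x\|^2-\|(P-r)x\|^2=(1-r^2)(\|x\|^2-\|Px\|^2)$$
gives $\|P_s\|\le1$. The map $z\mapsto(z-r)/(1-rz)$ preserves the open unit disc. Replacing $P$ by $P_s$ replaces $A$ by $e^{-s}A$, which translates the profile by (7).

(b) If $x=(I+P_s^2)y$, then $\langle W_sx,x\rangle=\|y\|^2-\|P_s^2y\|^2\ge0$. The upper bound is the definition of $g$.

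(c) By $U_s^2+W_s^2=I$ and (9),
$$-\langle U_sx,U_s^*x\rangle=\langle W_s^2x,x\rangle-\|x\|^2\le\|W_s^+x\|^2-\|x\|^2.$$
Now apply (b).

(d) Use $P_s=\frac12(I+P_s^2)U_s$ and $P_s^*=\frac12(I+P_s^{*2})U_s^*$.

(e) The polynomial $\psi(z)=(z^h-r^h)(1-rz)/(z-r)$ has modulus at most $2$ on the unit circle. Also $P^h-r^h=\psi(P)P_s$ and $P^{*h}-r^h=\psi(P^*)P_s^*$. Subtract and apply von Neumann's inequality. □

Fix a singular value decomposition of $B$. It consists of real orthonormal bases $(v_j)$ and $(y_j)$ and real numbers $s_j$ such that
$$Bv_j=e^{2s_j}y_j,\qquad B^*y_j=e^{2s_j}v_j. \tag{10}$$

### A.2 Proof of Theorem 1

*Proof.* Fix $j$, drop the subscript, and put $u=e^{2s}$. By (10), the vector $x=v+y$ has two representations,
$$x=u^{-1}(B+u)v=u^{-1}(B^*+u)y.$$
Hence $x\ne0$, and (8) gives
$$U_sx=y-v,\qquad U_s^*x=v-y.$$
Lemma 1(c) becomes
$$\|y-v\|^2\le(g(s)^2-1)\|y+v\|^2.$$
It follows that $\kappa\ge g(s)\ge1$. Since $\|y-v\|^2+\|y+v\|^2=4$, it also follows that
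$$\|y-v\|^2\le4(1-\kappa^{-2})=\frac{16\varepsilon^2}{(1+\varepsilon^2)^2}\le16\varepsilon^2 .$$

Write $v=\{x-(y-v)\}/2$. Lemma 1(a) and (d) show that $\|P_sv\|$ and $\|P_s^*v\|$ are at most $\|y-v\|\le4\varepsilon$. By Lemma 1(e),
$$\|(P^h-P^{*h})v_j\|\le16\varepsilon\quad\text{for every }j.$$
Summing squares bounds the squared Hilbert–Schmidt norm of $P^h-P^{*h}$ by $256n\varepsilon^2$. For a Markov chain this operator annihilates constants, and its squared Hilbert–Schmidt norm is the left side of (5).

If $\kappa=1$, the case $h=1$ gives $P=P^*$. Conversely, $P=P^*$ gives $\kappa=1$ by (4). □

### A.3 Proof of Theorem 2

The dimension is removed by treating nearby singular values together. This requires a resolvent bound that does not depend on $n$.

**Lemma 2.** *If $\varepsilon\le1/2$, then $\|(I+P_s^2)^{-1}\|\le11$ and $\|U_s\|\le22$ for all $s$.*

*Proof.* By Lemma 1(a), it suffices to treat $P_0=P$. For a unit vector $x$ in the complexified space, put
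$$\begin{aligned}p(\theta)&=\operatorname{Re}\langle(I+e^{-i\theta}P)(I-e^{-i\theta}P)^{-1}x,x\rangle\\&=1+2\operatorname{Re}\sum_{h\ge1}e^{-ih\theta}\langle P^hx,x\rangle .\end{aligned}$$
As in Lemma 1(b), $p\ge0$. Thus $p/2\pi$ is a probability density on $(-\pi,\pi)$, and under it $e^{i\theta}$ has mean $\langle Px,x\rangle$.

For $0<\theta<\pi$ we have $p(\theta)+p(-\theta)=2\langle W_s^+x,x\rangle/\sin\theta$. Changing variables, $q(s)=\langle W_s^+x,x\rangle/\pi$ is a probability density on $\mathbb R$, and
$$|\operatorname{Im}\langle Px,x\rangle|\le\int q(s)\operatorname{sech}s\,ds.$$
Since $\kappa\le5/3$, the density $q$ gives mass at most $\kappa/\pi<0.531$ to $[-1/2,1/2]$. The integral is therefore at most $0.531+0.469\operatorname{sech}(1/2)<0.95$.

The operator $P^-/i$ is Hermitian, so $\|P^-\|\le0.95$. By (9), $\langle(I+P^2)x,x\rangle\ge(1-0.95^2)\|x\|^2\ge\|x\|^2/11$ for real $x$. Both claims follow. □

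For $J\subset\mathbb R$, let $H_J=\operatorname{span}\{v_j:s_j\in J\}$. Put $\varepsilon_0=1/12000$.

**Lemma 3.** *Let $0<\varepsilon\le\varepsilon_0$, and let $J$ be an interval of length $\varepsilon$ with $H_J\ne\{0\}$. Then $g\ge1/2$ on $J$, and $\|(P^h-P^{*h})v\|\le1080\,\varepsilon\|v\|$ for all $v\in H_J$ and $h\geq1$.*

*Proof.* Take $s\in J$, $u=e^{2s}$ and a unit vector $v=\sum c_jv_j\in H_J$. Put $y=\sum c_jy_j$, $x=v+y$ and $d=\|y-v\|$. By (10),
$$u^{-1}Bv=y+e_1,\qquad u^{-1}B^*y=v+e_2,$$
where $\|e_1\|,\|e_2\|\le e^{2\varepsilon}-1\le4\varepsilon$. Hence $x+e_1=u^{-1}(B+u)v$ and $x+e_2=u^{-1}(B^*+u)y$. By (8),
$$U_sx=y-v+(I-U_s)e_1,\qquad U_s^*x=v-y+(I-U_s^*)e_2.$$
By Lemma 2, both error terms have norm at most $\tau=92\varepsilon$. Lemma 1(c) now gives
$$d^2-2d\tau-\tau^2\le4(\kappa^2-1)=\frac{16\varepsilon^2}{(1-\varepsilon^2)^2}\le29\varepsilon^2,$$
so $d\le223\varepsilon$.

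Using $v=\{x-(y-v)\}/2$ and Lemma 1(d), both $\|P_sv\|$ and $\|P_s^*v\|$ are at most $d+\tau/2\le270\varepsilon$. Lemma 1(e) gives the second claim. For the first, (7) and Lemma 2 give
$$g(s)\ge\langle W_sv,v\rangle=1-2\langle(I+P_s^2)^{-1}P_s^2v,v\rangle\ge1-22\cdot270\,\varepsilon\ge\tfrac12.\qquad\square$$

Extreme singular values are handled by an interpolation inequality of Landau–Kolmogorov type; compare [7].

**Lemma 4.** *If $L>0$ and $v$ lies in $H_{(-\infty,-L)}$ or in $H_{(L,\infty)}$, then $\|(P-P^*)v\|\le4e^{-L/3}\|v\|$.*

*Proof.* Let $\|v\|=1$. In the first case, $\|Bv\|\le e^{-2L}$ and $(I+P)^2=(I-P)^2B$; put $R=P$. In the second, $\|(B^*)^{-1}v\|\le e^{-2L}$ and $(I-P^*)^2=(I+P^*)^2(B^*)^{-1}$; put $R=-P^*$. In both cases $R$ is a contraction, $R-R^*=P-P^*$, and $\|(I+R)^2v\|\le4e^{-2L}$.

Expanding the square shows that every contraction satisfies
$$\|(I+R^*)x\|^2\le2\langle(I+R)x,x\rangle. \tag{11}$$
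For $w=(I+R)v$ we have $\|w\|^2=\langle v,(I+R^*)w\rangle$. By (11),
$$\|w\|^4\le2\|(I+R)^2v\|\,\|w\|,$$
so $\|w\|\le2e^{-2L/3}$. Applying (11) to $v$ gives $\|(I+R^*)v\|\le2e^{-L/3}$. The triangle inequality finishes the proof. □

**Lemma 5.** *Let $\delta=\sup_s\|P_s^-\|$. Then $\varepsilon\le\delta\le\Delta$. If $\varepsilon\le1/2$, then also $\Delta\le C\delta$.*

*Proof.* The expansion $P_s=-r+(1-r^2)\sum_{h\ge1}r^{h-1}P^h$ gives $\|P_s^-\|\le(1+|r|)\Delta/2\le\Delta$.

To prove $\varepsilon\le\delta$, we may assume $\delta<1$. By (9), $\|(I+P_s^2)^{-1}\|\le(1-\delta^2)^{-1}$. Since $W_s=2(I+P_s^2)^{-1}-I$, this gives $\kappa\le(1+\delta^2)/(1-\delta^2)$, which is the claim.

Now let $\varepsilon\le1/2$. Direct multiplication shows that
$$U_s^-=2(I+P_s^2)^{-1}\big(P_s^--P_sP_s^-P_s^*\big)(I+P_s^{*2})^{-1},$$
so $\|U_s^-\|\le C\delta$ by Lemma 2. Also $dU_s/ds=U_s^2-I$. Its skew part is $U_s^+U_s^-+U_s^-U_s^+$, which has norm at most $C\delta$. Since $|ds/d\theta|=1/\sin\theta$, the function $Q(\theta)=U_s^-/\sin\theta$ satisfies
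$$\|Q(\theta)\|\le\frac{C\delta}{\sin\theta},\qquad\|Q'(\theta)\|\le\frac{C\delta}{\sin^2\theta}.$$
By (8),
$$(P^h)^-=\frac1\pi\int_0^\pi\sin(h\theta)Q(\theta)\,d\theta.$$
The two end intervals of length $1/h$ contribute at most $C\delta$, because $|\sin h\theta|\le h\sin\theta$. Integration by parts bounds the contribution of $[1/h,\pi-1/h]$ by
$$\frac{C\delta}h\Big\{\frac2{\sin(1/h)}+2\cot(1/h)\Big\}\le C\delta.\qquad\square$$

*Proof of Theorem 2.* Lemma 5 gives the lower bound. Section A.2 gives $\Delta^2\le256n\varepsilon^2$, which also settles the case $\varepsilon=0$. If $\varepsilon>\varepsilon_0$, the other two bounds follow from $\Delta\le2$ and $\Lambda\ge1$. So let $0<\varepsilon\le\varepsilon_0$.

If the space is an orthogonal sum of subspaces, the Cauchy–Schwarz inequality bounds the squared norm of an operator by the sum of the squared norms of its restrictions. This is used twice.

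First, partition $\mathbb R$ into intervals of length $\varepsilon$, and suppose that $N$ of them contain some $s_j$. By Lemma 3 and (3), $N\varepsilon/2\le\pi\Lambda$. By Lemma 3 again,
$$\Delta^2\le CN\varepsilon^2\le C\Lambda\varepsilon.$$

Second, take $L=3\log(1/\varepsilon)$. At most $2L/\varepsilon+2$ of the intervals meet $[-L,L]$. Lemmas 3 and 4 give
$$\|P-P^*\|^2\le C\varepsilon^2(2L/\varepsilon+2)+32\varepsilon^2\le C\varepsilon\log(e/\varepsilon).$$
By Lemma 1(a), every $P_s$ is admissible with the same overshoot, so this bound also holds for $P_s$. Hence $\delta^2\le C\varepsilon\log(e/\varepsilon)$, and Lemma 5 transfers the bound to $\Delta^2$. □

### A.4 Proof of Theorem 3

*Proof.* Put
$$N=\lfloor S/4\rfloor,\qquad m=\min\{\Lambda_*,\log(e/\varepsilon_*)\},\qquad \ell=m/12,$$
$$k^2=\tfrac1{49}\min\{S\varepsilon_*^2,\ m\varepsilon_*\}.$$
Then $m\ge1$, $m\varepsilon_*\le1$ and $S\le7N$. For $1\le i\le N$, let $x_i=i\ell/N$ and $x_{N+i}=2\ell+i\ell/N$. Put $\rho_i=\tanh(x_i/2)$ for $1\le i\le 2N$, and $b=1-\rho_{2N}$. Define $F_{ij}=(k/N)(\rho_i-\rho_j)$ for $i\le N<j$, and $F_{ij}=0$ otherwise.

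*The chain.* On the $4N$ categories $(i,\sigma)$, with $1\le i\le2N$ and $\sigma=\pm1$, set
$$P_{(i,\sigma),(j,\sigma')}=\rho_i1_{\{i=j,\sigma=\sigma'\}}+\frac{\rho_{2N}-\rho_i}2\,1_{\{i=j\}}+\frac b{4N}+\frac{\sigma\sigma'}2F_{ij}.$$
All rows and columns sum to one. We have $b=2/(1+e^{3\ell})\ge e^{-m/4}$. Since $\varepsilon_*\le e^{1-m}$ and $me^{1-m/2}\le2$, we also have $k\le(\sqrt2/7)e^{-m/4}<b/2$. All entries are therefore positive.

The space $H$ is the orthogonal sum of two invariant subspaces. On mean-zero functions of $i$ alone, $P=\rho_{2N}I$. On functions of the form $\sigma\phi_i$, it acts on $\phi$ by
$$R=\begin{pmatrix}D_1&D_1E-ED_2\\0&D_2\end{pmatrix}=\begin{pmatrix}I&-E\\0&I\end{pmatrix}\begin{pmatrix}D_1&0\\0&D_2\end{pmatrix}\begin{pmatrix}I&E\\0&I\end{pmatrix}.$$
Here $D_1$ and $D_2$ are the diagonal matrices of the first and last $N$ values $\rho_i$, and every entry of $E$ is $k/N$. So $P$ is diagonalizable with positive eigenvalues. For any function $\varphi$ analytic in the unit disc, $\varphi(R)$ has diagonal blocks $\varphi(D_1)$ and $\varphi(D_2)$, and its upper right block has entries
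$$\frac kN\{\varphi(\rho_i)-\varphi(\rho_j)\},\qquad i\le N<j. \tag{12}$$

*The overshoot.* Fix $s$. Put $w_i=\operatorname{sech}(x_i-s)$ and $u_i=1+\varepsilon_*^2-w_i\in(0,2]$. On the first subspace, $W_s=w_{2N}I\le I$. On the second, $W_s$ has diagonal entries $w_i$ and upper right block $Z_{ij}=(k/N)(w_i-w_j)$. Multiplying on both sides by $\operatorname{diag}(u_i^{-1/2})$ shows that $(1+\varepsilon_*^2)I-W_s^+\ge0$ whenever
$$\Sigma:=\sum_{i\le N<j}\frac{Z_{ij}^2}{u_iu_j}\le4.$$

Since $(u_i-u_j)^2/(u_iu_j)\le2(u_i^{-1}+u_j^{-1})$, we have $\Sigma\le(2k^2/N)\sum_{i=1}^{2N}u_i^{-1}$. The inequality $\cosh x\ge1+x^2/2$ yields
$$u_i^{-1}\le1+\frac2{\varepsilon_*^2+(x_i-s)^2}.$$
The $x_i$ are distinct points of a grid with spacing $\ell/N$. The sum of a nonnegative unimodal function over this grid is at most its maximum plus $N/\ell$ times its integral. Therefore
$$\Sigma\le4k^2\Big(1+\frac1{N\varepsilon_*^2}+\frac{12\pi}{m\varepsilon_*}\Big)\le\frac4{49}(1+7+12\pi)<4.$$
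Thus $\kappa\le1+\varepsilon_*^2$, and so $\varepsilon\le\varepsilon_*$.

*The area.* We have $\|Z\|\le k\max_iw_i$, so $g(s)\le(1+k/2)\max_iw_i$. All $x_i$ lie in $[0,3\ell]$, so $\int\max_iw_i\,ds\le\pi+3\ell$. Since $k\le1/7$, $m\le\Lambda_*$ and $\Lambda_*\ge2$,
$$\Lambda\le\frac{15}{14}\Big(1+\frac m{4\pi}\Big)\le\Lambda_*.$$

*The asymmetry.* Apply (12) with $\varphi(z)=z^h$, and test $R^h-R^{*h}$ on the constant unit vectors of the two blocks. This gives $\Delta\ge k\,\eta(\ell)$, where
$$\eta(\ell)=\sup_{h\ge1}\{\tanh^h\ell-\tanh^h(\ell/2)\}.$$
The choice $h=1$ bounds $\eta$ away from zero on compact subsets of $(0,\infty)$. The choice $h=\lceil e^{3\ell/2}\rceil$ shows that $\eta(\ell)\to1$ as $\ell\to\infty$. Hence $\eta_0=\inf_{\ell\ge1/12}\eta(\ell)>0$, and the theorem holds with $c=\eta_0^2/49$. □

### A.5 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Put $q_{ij}=\mu_iP_{ij}$ and $\mu_*=\min_i\mu_i$. Then
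$$\mathcal E=\tfrac12\sum_{i,j}(q_{ij}-q_{ji})\log(q_{ij}/q_{ji}),\qquad \alpha\mu_i\mu_j\le q_{ij}\le\mu_i\mu_j/\mu_*.$$
Let $\chi$ be the left side of (5) for $h=1$. The mean value theorem gives $\mu_*\chi/2\le\mathcal E\le\chi/(2\alpha)$, and (5) gives the upper bound.

The minorization gives $\|P\|\le1-\alpha$ on $H$. By telescoping,
$$\|P^h-P^{*h}\|\le h(1-\alpha)^{h-1}\|P-P^*\|\le\sqrt\chi/\alpha.$$
Hence $\chi\ge\alpha^2\Delta^2\ge\alpha^2\varepsilon^2$, which gives the lower bound. □

*Proof of Corollary 2.* Let $-A$ be the generator restricted to $H$. Then $A^+\ge0$ and the eigenvalues of $A$ have positive real part, so $P=(A-I)(A+I)^{-1}$ is admissible. The spectrum of a unit vector $\beta\in H$ is $\langle2A(A^2+\nu^2)^{-1}\beta,\beta\rangle$. By (7), $\nu\lambda(\nu)=g(\log\nu)$. Thus $\kappa$ and $\Lambda$ are those of $P$, and $\kappa\ge1$.

With $\nu=e^s$, we have $P_s=I-2\nu\int_0^\infty e^{-\nu t}e^{-tA}dt$. So $\delta$ is at most the continuous-time asymmetry $\sup_t\|e^{-tA}-e^{-tA^*}\|$, and Lemma 5 gives the lower bound in (6).

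Each $-P_s$ is admissible, and by (7) its profile is $s'\mapsto g(s-s')$. The upper bound in (6) therefore applies to all its powers. Taking $e^s=2h/t$ and letting $h\to\infty$ gives $(-P_s)^h\to e^{-tA}$, which proves the upper bound at lag $t$. □
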